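# Non-termination of the Extended Plefka Expansion for Nonlinear Networks with Reciprocal Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Plefka expansion replaces a network of stochastic differential equations by independent linear ones with memory and coloured noise. Its second order is exact for large linear networks with Gaussian couplings, and has been conjectured to remain exact when the units interact through a nonlinear gain function. We prove that if reciprocal couplings are correlated, then generically no finite order is exact. The result holds for every smooth non-affine gain with bounded derivatives and almost every mean and variance of the independent Gaussian initial values. For every $n$, the order-$n$ equations on a short interval $[0,T]$ have an error of exact order $(|\alpha|T)^{n+1}$ in the thermodynamic limit, where $\alpha$ is the coupling strength. We also construct an antisymmetric network, arbitrarily close to a linear one, on which the second order is wrong by an unbounded factor. Its mean variance is bounded uniformly in time and coupling, while the predicted variance reaches a constant times $\sqrt\alpha$ in every unit time interval.

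## 1. Introduction

Mean field equations that hold for one given set of couplings are a basic tool for large disordered networks. The prototype is the TAP system [1], which Plefka [2] obtained by expanding the free energy in the coupling strength at fixed magnetizations. For Gaussian couplings only two orders of this series survive the thermodynamic limit. Infinitely many can survive for other matrix ensembles, where sums over long cycles of couplings do not vanish [3, 4].

Dynamical versions were developed by Biroli [5] and by Roudi and Hertz [6]. Bravi, Sollich and Opper [7] formulated the *extended* Plefka expansion for general stochastic differential equations, fixing the mean, response and two-time correlation of each variable. The approach has since been applied to hidden-node inference, kinetic Ising models and reaction networks [8–10]. In [7] the second order is shown to be exact for linear drift and Gaussian couplings of any degree of symmetry. Its authors ask how far this extends, and conjecture exactness for drifts $\sum_jK_{ij}g(x_j)$ with nonlinear $g$ and weak long-range couplings.

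For independent couplings the conjecture agrees with dynamical mean field theory [11], and even cross-covariances have been derived from an equivalent linear network [12]. When $K_{ij}$ and $K_{ji}$ are correlated, mean field theory contains a retarded self-interaction [13, 14], and simulations show non-Gaussian marginals [14]. This gives reason to doubt the second order. It does not decide whether the first two moments are predicted correctly, nor whether finitely many further orders would correct them. We know of no earlier lower bound for either question.

We have two aims. The first is to determine the short-time error of every truncation. All orders turn out to survive, although cycles of length three or more contribute nothing. The second is to show by an example that the second-order error can be arbitrarily large, even for a weak nonlinearity.

Section 2 sets up the expansion at arbitrary order. Section 3 states and proves the main theorem, with a remainder estimate deferred to Appendix A. Section 4 gives the explicit second-order error and the example, and section 5 discusses the results.

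## 2. Extended Plefka expansion

### 2.1. Model

We consider

$$\frac{dx_i}{dt}=-\lambda x_i+\alpha\sum_{j=1}^NK_{ij}\,g(x_j)+\xi_i,\qquad \langle\xi_i(t)\xi_j(s)\rangle=\Sigma\,\delta_{ij}\delta(t-s),\tag{2.1}$$

on $[0,T]$, with $\lambda,\Sigma\ge0$ and Gaussian noise. The initial values are independent Gaussians with mean $\mu_0$ and variance $v>0$. The gain $g$ is smooth, and each derivative $g^{(p)}$, $p\ge1$, is bounded.

As in [7], $K_{ii}=0$, and the pairs $(K_{ij},K_{ji})$, $i<j$, are independent centred Gaussian vectors with variances $1/N$ and covariance $\eta/N$. Splitting $K$ into symmetric and antisymmetric Wigner matrices shows that the event $\Omega=\{\|K\|\le3\}$ has probability tending to one.

We write $\langle\cdot\rangle$ for averages at fixed $K$ and $\mathbb E$ for the average over $K$. Two-time kernels are multiplied as integral operators unless stated otherwise, and $\theta(t,s)=\mathbf 1_{t\ge s}$.

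The order parameters $m=(\mu_i,R_i,C_i)_{i\le N}$ are the local means, responses and connected correlations. Their exact values for (2.1) are denoted by $m^*$, and their values at $\alpha=0$ by $m^\circ$.

### 2.2. Arbitrary order

The effective dynamics of [7] has the form

$$\dot x_i=-\lambda x_i+f_i+M_i(x_i-\mu_i)+\chi_i+\xi_i,$$

with a force $f_i$, a causal memory kernel $M_i$, and independent Gaussian noise $\chi_i$ of covariance $B_i$. In the notation of [7], $l^{\rm eff}=f-M\mu$, $\hat R^{\rm eff}=M$ and $\hat B^{\rm eff}=B$. The fields $F=(f,M,B)$ produce the order parameters $m=\mathcal S(F)$ given at each site by

$$\mu=\mu^\circ+R^\circ f,\qquad R=R^\circ+R^\circ MR,\qquad C(t,s)=vR(t,0)R(s,0)+[R(\Sigma+B)R^\top](t,s).\tag{2.2}$$

Plefka's prescription is to expand $F=h_0(m)-h_\alpha(m)$ at fixed $m$, where $h_\alpha(m)$ are the conjugate fields that give the interacting system the order parameters $m$. For causal order parameters these fields are themselves a force, a memory and a Gaussian noise [7]. We can therefore construct the series without path integrals.

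Let $\rho_i$ and $\Gamma_i$ be the response and covariance that site $i$ would have in these fields if it were uncoupled. The fluctuations $y_i=x_i-\mu_i$ and the pathwise response matrix $r$ obey

$$y_i=Y_i+\alpha\rho_i(K\gamma)_i,\qquad \gamma_i=g(\mu_i+y_i)-\langle g(\mu_i+y_i)\rangle,\qquad r=\rho+\alpha\rho KDr.\tag{2.3}$$

Here the $Y_i$ are independent centred Gaussian processes with covariances $\Gamma_i$, and $D(t)=\operatorname{diag}g'(x_i(t))$. Thus $C_i=\langle y_iy_i\rangle$ and

$$R_i=\langle r_{ii}\rangle=\rho_i+\rho_iU_i\rho_i,\qquad U_i=\alpha^2\langle(KDrKD)_{ii}\rangle.$$

With $u_i=\langle g(x_i)\rangle$ and $\tilde\chi_i=\alpha(K\gamma)_i-M_iy_i$, the effective fields are

$$f=\alpha Ku,\qquad M_i=U_i(1+\rho_iU_i)^{-1},\qquad B_i=\langle\tilde\chi_i\tilde\chi_i\rangle.\tag{2.4}$$

To check this, note first that

$$M_iR_i=U_i\rho_i=\alpha\langle(KDr)_{ii}\rangle,\tag{2.5}$$

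so $R_i=\rho_i+\rho_iM_iR_i$. Next, $y_i=Y_i+\rho_i(M_iy_i+\tilde\chi_i)$, and Gaussian integration by parts gives

$$\langle\tilde\chi_iY_i\rangle=U_i\Gamma_i-M_i(1+\rho_iU_i)\Gamma_i=0.$$

Replacing the interactions by the fields (2.4) therefore leaves $m$ unchanged.

Iterating (2.3) gives formal power series in $\alpha$ whose coefficients depend on $(\mu,\rho,\Gamma)$. Since $(R,C)=(\rho,\Gamma)+O(\alpha)$, we can revert the series and eliminate $(\rho,\Gamma)$. This yields the Plefka series $F=\sum_{k\ge1}\alpha^kF^{(k)}(m)$. A superscript $(k)$ on $u$, $M$ or $B$ likewise denotes the coefficient of $\alpha^k$ after reversion. The *order-$n$ equations* are

$$m=\mathcal P_n(m):=\mathcal S\Big(\sum_{k=1}^n\alpha^kF^{(k)}(m)\Big).\tag{2.6}$$

Beyond second order a truncated $B$ need not be positive semidefinite. If a Gaussian average in (2.6) calls for an indefinite covariance matrix, we use the nearest positive semidefinite one. This convention does not affect any solution that makes sense without it.

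### 2.3. Second order: TAP equations

Up to second order the only nonzero coefficients are

$$
\begin{aligned}
f_i^{(1)}(t)&=\sum_jK_{ij}\langle g(x_j(t))\rangle,\qquad
B_i^{(2)}(t,s)=\sum_jK_{ij}^2\langle\gamma_j(t)\gamma_j(s)\rangle,\\
M_i^{(2)}(t,s)&=\sum_jK_{ij}K_{ji}\langle g'(x_j(t))\rangle R_j(t,s)\langle g'(x_i(s))\rangle,
\end{aligned}\tag{2.7}
$$

where each $x_j$ is Gaussian with mean $\mu_j$ and covariance $C_j$. These give the dynamical TAP equations of [7].

## 3. Error in the thermodynamic limit

### 3.1. Setup and main result

We measure errors in the norm

$$\|m\|^2=\sup_{t,s\le T}\mathbb E\Big[\mathbf 1_\Omega\,\frac1N\sum_i\big(\mu_i(t)^2+R_i(t,s)^2+C_i(t,s)^2\big)\Big].$$

Let $\mathcal B$ be the set of order parameters with $|R_i|,|C_i|\le v+3$. We show below that on $\Omega$, for $T$ small independently of $N$, equation (2.6) has a unique solution $m^{[n]}$ in $\mathcal B$.

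**Theorem 1.** *Let $g$ be non-affine and $\eta\neq0$.*

*(a) There is a Lebesgue null set of pairs $(\mu_0,v)$, depending only on $g$, outside which the following holds. For every $n\ge1$ there are $c_n,c_n',\varepsilon_n>0$, depending also on $g,\eta,\mu_0,v$, such that*

$$c_n(|\alpha|T)^{n+1}\le\liminf_{N\to\infty}\|m^*-m^{[n]}\|\le\limsup_{N\to\infty}\|m^*-m^{[n]}\|\le c_n'(|\alpha|T)^{n+1}\tag{3.1}$$

*whenever $T\max(|\alpha|,\lambda,\Sigma)\le\varepsilon_n$.*

*(b) Let $g$ be odd with $g'(0)g'''(0)\ne0$, as for $\tanh$, and let $\mu_0=0$. For all but countably many $v$, the bounds (3.1) hold for every $n$, with $n+1$ replaced by the least even integer exceeding $n$. For $n=2$ they hold, with exponent $4$, for every $v$ such that $\langle g'(x_i(0))\rangle\neq0$.*

The theorem covers every nonzero coupling strength, including the value $\alpha=1$ of [7].

Rescaling time replaces $(\alpha,\lambda,\Sigma)$ by $(\alpha T,\lambda T,\Sigma T)$. For the rest of this section we therefore take $T=1$, $\lambda,\Sigma\le1$ and $|\alpha|$ small. We first identify the leading error with the first omitted coefficient, uniformly in $N$. We then find the limit of that coefficient and show that it does not vanish.

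### 3.2. Structure of the coefficients

A *site weight* $w(m_i)$ is a finite product of values of $R_i$ and of Gaussian averages. Each average is that of a polynomial in the quantities

$$Y(t),\qquad g(\mu_i(t)+Y(t))-g(\mu_i(t)),\qquad g^{(p)}(\mu_i(t)+Y(t))\quad(p\ge1),$$

taken at finitely many times, where $Y$ is centred Gaussian with covariance $C_i$. A derivative of a Gaussian average with respect to a covariance is an average of second derivatives. Hence $w$ and each of its derivatives are bounded on the positive semidefinite part of $\mathcal B$, uniformly in $\mu_i$. With the convention above, $w$ is bounded and Lipschitz on all of $\mathcal B$.

For a connected directed multigraph $H$ with root $o$, and vectors $w_a\in\mathbb R^N$ attached to its vertices, put

$$Z_i=\sum_{\pi:\,\pi(o)=i}\ \prod_{(a,b)\in H}K_{\pi(a)\pi(b)}\prod_aw_a(\pi(a)).\tag{3.2}$$

The sum runs over all labellings $\pi$ of the vertices by sites. A *bridge* is an edge whose removal disconnects the graph, with directions ignored. A *graph functional* is a finite linear combination of sums (3.2), with $H$ bridgeless and $w_a(j)$ a site weight of $m_j$, integrated over some of the time arguments.

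**Lemma 1.** *The coefficients of $\alpha^k$ in $R_i$, $C_i$, $u_i-g(\mu_i)$, $M_i$, $B_i$, $Q_i:=\langle\gamma_i\gamma_i\rangle$ and $G_i:=\langle D_ir_{ii}\rangle$ are graph functionals with $k$ edges. This holds both in the variables $(\mu,\rho,\Gamma)$ and after reversion.*

*Proof.* Consider the average of a product of quantities among $y_i$, $g(x_i)-g(\mu_i)$, $D_i$, $(K\gamma)_i$, $r_{ii}$ and $(KDrKD)_{ii}$. Iteration of (2.3) expands it in monomials in $K$ whose graphs are connected to $i$. Since the $Y_j$ are independent, the coefficients are time integrals of products of site weights.

Suppose a monomial has a bridge $K_{jl}$. To compute its coefficient, set all couplings outside it to zero. The side containing $l$ then evolves autonomously, so the coefficient vanishes if $i$ lies on that side.

The other side depends on $K_{jl}$ only through the force $\alpha K_{jl}\gamma_l$. This force is centred and independent of the Gaussian inputs on that side, so every term linear in it has zero average. By induction on the order, this also applies to the averages subtracted in (2.3). The coefficient again vanishes.

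Only bridgeless graphs therefore occur. Inclusion–exclusion converts sums over injective labellings into sums (3.2), and identifying vertices creates no bridge. Finally, the products in (2.4) and the substitutions needed for reversion differentiate site weights and glue bridgeless graphs at vertices. These operations preserve the class of graph functionals. ∎

We use a bound of Mingo and Speicher [15, Theorem 11 and Lemma 15], which builds on [16]. Suppose matrices are attached to the edges of a connected bridgeless graph. Summing the product of their entries over the labels of all but two vertices gives a matrix whose norm is at most the product of their norms.

Split the root into two vertices joined by two identity edges, and regard vertex weights as diagonal loops. The bound then gives $|Z_i|\le\|K\|^k\prod_a\|w_a\|_\infty$, where $k$ is the number of edges. Any vertex can serve as root, so multilinear Riesz–Thorin interpolation and duality give

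$$\|Z\|_q\le\|K\|^k\prod_a\|w_a\|_{q_a},\qquad \frac1q=\sum_a\frac1{q_a}\le1,\tag{3.3}$$

for the $\ell^q$ norms normalized by $1/N$.

A *double tree* is a tree in which every edge has been replaced by two edges. The next lemma is the usual Wigner moment count; see e.g. [17].

**Lemma 2.** *For connected $H$, every moment of (3.2) is bounded uniformly in $N$ if the weights are independent of $K$ and have uniformly bounded moments. For bridgeless $H$ and unit weights, the sum over injective labellings converges in every $L^q$, $q<\infty$. The limit is $\eta^e$ if $H$ is a double tree with $e$ antiparallel pairs of edges, and zero otherwise.*

*Proof.* Expand a moment and group the terms by the graph formed by superposing the labelled copies of $H$. A graph with $V$ vertices and $E$ edges contributes $O(N^{V-1-E/2})$. It contributes zero unless all adjacent vertices are joined at least twice. In that case $V-1\le E/2$, with equality only for double trees. This gives the bounds and the limit of the mean.

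If two injectively labelled bridgeless copies superpose to a double tree, each uses both edges of a pair or neither. They are then double trees meeting only at the root. The variance therefore tends to zero. ∎

Consequently, when its arguments are deterministic and equal at all sites, a graph functional converges to a constant. We denote such limits by dropping the site index. By (3.3), taking the limit commutes with products and with gluing at vertices, and hence with reversion.

### 3.3. The leading error

**Lemma 3.** *For small $|\alpha|$, equation (2.6) has a unique solution in $\mathcal B$ on $\Omega$. Uniformly in $N$, $\lambda$ and $\Sigma$,*

$$m^*-m^{[n]}=\alpha^{n+1}\mathcal S'(0)F^{(n+1)}(m^\circ)+O(|\alpha|^{n+2})\tag{3.4}$$

*in the norm $\|\cdot\|$. The mean and response components of the leading term are*

$$\alpha^{n+1}R^\circ Ku^{(n)}(m^\circ)\qquad\text{and}\qquad\alpha^{n+1}R^\circ M_i^{(n+1)}(m^\circ)R^\circ.\tag{3.5}$$

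*Proof.* By Lemma 1 and (3.3), the truncated $M_i$ and $B_i$ are uniformly $O(\alpha^2)$ on $\mathcal B$. Thus $\mathcal P_n$ maps $\mathcal B$ into itself.

To compare two arguments, change one site weight at a time and apply (3.3) with that weight in $\ell^2$. This shows that the truncated $F$ has Lipschitz constant $O(|\alpha|)$. By (2.2) so does $\mathcal P_n$, both for fixed $K\in\Omega$ and in $\|\cdot\|$. It is therefore a contraction.

Appendix A proves that $m^*\in\mathcal B$ and that, for every $p\ge0$,

$$\|m^*-\mathcal P_p(m^*)\|=O(|\alpha|^{p+1})\tag{3.6}$$

uniformly in $N$. Hence $\|m^*-m^\circ\|=O(|\alpha|)$ and $\|m^*-m^{[n]}\|=O(|\alpha|^{n+1})$. Now write

$$m^*-m^{[n]}=[m^*-\mathcal P_{n+1}m^*]+[\mathcal P_{n+1}m^*-\mathcal P_nm^*]+[\mathcal P_nm^*-\mathcal P_nm^{[n]}].$$

The outer brackets are $O(|\alpha|^{n+2})$. The middle one equals the right-hand side of (3.4), and differentiating (2.2) gives (3.5). ∎

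### 3.4. The single-site problem

Put $\kappa=\eta\alpha^2$. The next lemma is the cavity derivation of dynamical mean field theory [13, 14], carried out at fixed means and order by order.

**Lemma 4.** *Let $(\mu,\rho,\Gamma)$ be deterministic and equal at all sites. The limits $u,R,C,Q,G$ are, as formal series, the corresponding averages for the single variable*

$$y=Y+\alpha\rho\zeta+\kappa\rho G\gamma,\qquad \gamma=g(\mu+y)-\langle g(\mu+y)\rangle,\qquad r=\rho+\kappa\rho GDr.\tag{3.7}$$

*Here $\zeta$ is centred Gaussian with covariance $Q$, independent of $Y$. Moreover,*

$$MR=\kappa\,GG.\tag{3.8}$$

*Proof.* By Lemma 2, only monomials whose graph is a double tree matter. Fix one and set all other couplings to zero. Removing the root $i$ leaves independent branches, each attached through a single neighbour $j$.

Let a superscript $c$ refer to the network without $i$. Up to terms of degree three in $(K_{ij},K_{ji})$, the force exerted by $j$ on $i$ is

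$$\alpha K_{ij}\gamma_j^c+\alpha^2K_{ij}K_{ji}\,D_j^cr_{jj}^c\,\gamma_i.$$

The averages subtracted inside the branch add no term, by the bridge argument of Lemma 1. The monomial has degree exactly two in this pair of couplings. The branch therefore enters either through two factors $\gamma_j^c$ or through one factor $D_j^cr_{jj}^c$, and averaging over it gives $Q_j^c$ or $G_j^c$.

The double-tree coefficients are thus those of one site driven by Gaussian noise of covariance $\alpha^2\sum_jK_{ij}^2Q_j^c$ and by the force $\alpha^2\sum_jK_{ij}K_{ji}G_j^c\gamma_i$. The expansion for this site also contains only bridgeless graphs, so it has the same limit. By Lemma 2 and the law of large numbers, the two sums over $j$ tend to $\alpha^2Q$ and $\kappa G$. This proves (3.7).

By (2.5), $MR$ is the mean response of the force $\alpha\zeta+\kappa G\gamma$, which is $\kappa GG$. ∎

### 3.5. Skeleton expansion

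At $\lambda=\Sigma=0$ the point $m^\circ$ is $\mu\equiv\mu_0$, $R=\theta$, $C\equiv v$. Write $u_k$, $G_k$ and $(GG)_k$ for the coefficients of $\kappa^k$ in the reverted series at this point. Lemma 5 will show that these series depend on $\alpha$ and $\eta$ only through $\kappa$. Define

$$A_{2k}=(\theta u_k)(1)\quad(k\ge1),\qquad A_{2k+1}=\big(\theta\,(GG)_k\big)(1,0)\quad(k\ge0).$$

The limiting coefficients are continuous in $\lambda$ and $\Sigma$, and $\mathbb E\,\mathbf 1_\Omega(\sum_jK_{ij})^2\to1$. Equations (3.4), (3.5) and (3.8) therefore give

$$\liminf_{N\to\infty}\|m^*-m^{[n]}\|\ge|\alpha|^{n+1}\big(|\eta|^{\lceil n/2\rceil}|A_n|-o(1)\big)\qquad\text{as }\alpha,\lambda,\Sigma\to0.\tag{3.9}$$

Each $A_n$ is a fixed polynomial in averages $\langle Y^q\prod_lg^{(p_l)}(\mu_0+Y)\rangle$, with $Y\sim\mathcal N(0,v)$. It is thus real analytic in $(\mu_0,v)$ for $v>0$. Any finite part of its expansion as $v\to0$ involves finitely many of the numbers $g_p=g^{(p)}(\mu_0)$. To compute that expansion we may take $g$ to be a polynomial, so that all averages are Wick sums.

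Iteration of (3.7) then gives the following diagrams.

- A vertex with $p$ ordered inputs has weight $g_p/p!$. The root represents $g(x(t))$.
- Every other vertex has one output, joined to an input by a *response line* $\kappa\rho G$. These lines form a tree directed towards the root.
- In a diagram for $G(t,s)$, one input is fed by a *source line* $\rho(\cdot,s)$. For questions of connectivity we attach its far end to the root.
- The remaining inputs are paired by *covariance lines* $\Gamma+\alpha^2\rho Q\rho^\top$.

Every nonempty set $S$ of non-root vertices has an outgoing response line. A bridge therefore cuts off a subtree that has no source and whose free inputs are paired internally. These are exactly the subtrees removed by the centring of $\gamma$. We thus sum over diagrams in which the number $d(S)$ of lines joining $S$ to its complement is at least two for every $S$. Call a diagram a *skeleton* if $d(S)\ge3$ for every $S$.

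The next lemma is the classical skeleton resummation [18, 19], used for neural dynamics in [20]. We include a proof because the signs of the coefficients are essential here.

**Lemma 5.** *The series for $u$ and $G$ are the sums over skeletons, each counted once, with response lines $\kappa RG$, source line $R$ and covariance lines $C$.*

*Proof.* Call $S$ an insertion if $d(S)=2$. If two insertions intersect, their union is an insertion, because

$$d(S\cup S')+d(S\cap S')\le d(S)+d(S')=4.$$

The same holds for disjoint insertions joined by a line. Maximal insertions are therefore disjoint and non-adjacent.

One boundary line of an insertion is an outgoing response line. If the other is an incoming response line or the source line, the insertion is a term of $R$. Otherwise it is a term of $C$. Replacing each maximal insertion by a single line of the corresponding type leaves a skeleton, since a remaining insertion would lift to one in the original diagram.

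Conversely, replace the lines of a skeleton by arbitrary terms of $R$ and $C$. Each such term connects its two ends, so any set containing non-root skeleton vertices still has $d\ge3$. The maximal insertions are thus exactly the inserted terms. The two operations are mutually inverse and preserve weights. ∎

### 3.6. No coefficient vanishes

**Lemma 6.** *If $g$ is non-affine, no $A_n$ with $n\ge1$ vanishes identically. If $g$ is odd and $g'(0)g'''(0)\ne0$, none vanishes identically on the line $\mu_0=0$.*

*Proof.* Since $A_1=\langle g'\rangle^2/2$, we may assume $k\ge1$. Expand each kernel $G$ on a response line by Lemma 5, and repeat. A term of order $\kappa^k$ is then a nested family of skeletons with $k$ non-root vertices in total. It contains $k+2$ skeletons for $(GG)_k$, and $k+1$ for $u_k$.

Since $R=\theta$ and $C\equiv v$, a term with $\ell$ covariance lines contributes

$$(\text{a positive number})\times v^\ell\prod_ag_{p_a},\tag{3.10}$$

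where $p_a$ is the number of inputs of vertex $a$. Counting inputs gives

$$\sum_a(p_a-1)=2\ell\ \text{ for }(GG)_k,\qquad \sum_a(p_a-1)=2\ell-1\ \text{ for }u_k.$$

Every non-root vertex has $p\ge2$, and every root of a $G$-skeleton has $p\ge1$. If a skeleton has any non-root vertex, its root has $p\ge2$ for $G$ and $p\ge3$ for $u$. Hence $\sum_a(p_a-1)$ is at least $k+1$ for $(GG)_k$, and at least $k+2$ for $u_k$.

For odd $k$ these bounds have the correct parity, and equality fixes the product in (3.10). For even $k$, the lowest order requires raising exactly one $p_a$ by one. Put $L_p=g_{p+1}/g_p$. Up to higher powers of $v$, we obtain

$$
\begin{array}{lll}
k\text{ odd:}&A_{2k+1}\simeq b\,(g_1g_2)^{k+1}v^{(k+1)/2},&A_{2k}\simeq b'\,g_3(g_1g_2)^kv^{(k+3)/2},\\[4pt]
k\text{ even:}&A_{2k+1}\simeq(g_1g_2)^{k+1}v^{k/2+1}\sum_{p\le2}b_pL_p,\quad&A_{2k}\simeq g_3(g_1g_2)^kv^{k/2+2}\sum_{p\le3}b_p'L_p.
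\end{array}\tag{3.11}
$$

The constants are nonnegative and depend only on $k$.

We next show that $b,b',b_2,b_3'$ are positive. Join the source, the $k$ non-root vertices and the root in a chain. With the source attached to the root, this is a cycle on $k+1$ vertices.

For odd $k$, join opposite vertices by covariance lines. A cut that crosses only two cycle lines separates two arcs, and so also crosses a chord from the shorter arc. This is therefore a skeleton with every $p_a=2$, and $b>0$.

For even $k$, take the skeleton just built for $k+1$ and contract the response line entering the root. Contraction creates no new cut, and the root now has $p=3$. Thus $b_2>0$. Replacing the source line by a covariance line to the root turns these into skeletons for $u$, whose roots have $p=3$ and $p=4$. Thus $b',b_3'>0$.

It remains to find $\mu_0$ at which the leading coefficient in (3.11) is nonzero. Take $d=2$ for $A_{2k+1}$ and $d=3$ for $A_{2k}$. A non-affine function with bounded derivative is not a polynomial, so $\{g^{(d)}\ne0\}$ has a nonempty component $I$. By Rolle's theorem, $g',\dots,g^{(d-1)}$ have finitely many zeros in $I$. This settles odd $k$.

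For even $k$, suppose that $\sum_{p\le d}b_pL_p$ vanishes on $I$ away from those zeros, with $b_p'$ in place of $b_p$ if $d=3$. This sum is the logarithmic derivative of the continuous function

$$\prod_{p=1}^d|g^{(p)}|^{b_p},$$

which is then a positive constant on $I$. The lower derivatives are bounded and $b_d>0$, so $|g^{(d)}|$ is bounded away from zero on $I$. This forces $I=\mathbb R$ and makes $g^{(d-1)}$ unbounded, a contradiction.

Finally, let $g$ be odd and $\mu_0=0$. Only odd $p_a$ contribute, so at least $k+1$ vertices in a term of $(GG)_k$ have $p_a\ge3$. Hence $A_{2k+1}\simeq b''(g_1g_3v)^{k+1}$. Doubling every line of the cycle above by a covariance line gives a skeleton of this order, so $b''>0$. ∎

*Proof of Theorem 1.* The upper bound in (a) follows from Lemma 3. By Lemma 6 and analyticity, the union of the zero sets of the $A_n$ is null. Outside it, (3.9) gives the lower bound.

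In (b), each $A_{2k+1}(0,v)$ has isolated zeros, which proves the claim for odd $n$. Let $n$ be even. By symmetry all $u^{(k)}(m^\circ)$ vanish, so $F^{(1)}(m^\circ)=0$ and $\|m^{[n+1]}-m^\circ\|=O(\alpha^2)$. Also $F^{(n+1)}(m^\circ)\to0$ as $N\to\infty$, because double trees have an even number of edges. The contraction estimate gives

$$\limsup_N\|m^{[n+1]}-m^{[n]}\|\le c|\alpha|^{n+1}\limsup_N\|F^{(n+1)}(m^{[n+1]})\|=O(|\alpha|^{n+3}).\tag{3.12}$$

Orders $n$ and $n+1$ therefore have the same leading error. The last assertion of (b) follows from (4.1) below. ∎

## 4. Quantitative results at second order

### 4.1. Short times

In this subsection averages are over $x\sim\mathcal N(\mu_0,v)$. Put

$$a=\langle g'\rangle,\qquad W=\big\langle g''\,[\,g-\langle g\rangle-a(x-\mu_0)\,]\big\rangle.$$

Then $G_0=a\theta$. In a skeleton with one non-root vertex, the source enters either that vertex or the root. At least one, respectively two, covariance lines must then join the two vertices. Summing over their number gives

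$$G_1(t,s)=\tfrac a2\big[\operatorname{Var}(g')(t-s)^2+Wt^2\big].$$

This extends from polynomials to our $g$ by approximation in Gaussian Sobolev norms.

For odd $g$ and $\mu_0=0$, equations (3.5), (3.8) and (3.12) give the leading large-$N$ error of the TAP response:

$$R^*(t,s)-R^{[2]}(t,s)=\eta^2\alpha^4a^2\Big[\frac{\operatorname{Var}(g')}{12}(t-s)^4+\frac W6(t-s)(t^3-s^3)\Big]+o(T^4)\tag{4.1}$$

for $0\le s\le t\le T\to0$. The two polynomials are linearly independent. The leading term is therefore nonzero whenever $\eta\alpha a\ne0$ and $g$ is non-affine.

### 4.2. Strong coupling

We now take

$$\eta=-1,\qquad g(x)=x+\beta\tanh x,\qquad \lambda=1,\quad\Sigma=2,\quad\mu_0=0,\quad v=1.$$

At $\beta=0$ every variance equals one at all times.

**Theorem 2.** *Let $0<\beta\le1$ and $\alpha\ge1$. For every $N$, every antisymmetric $K$ and all $t$,*

$$\frac1N\sum_iC_i^*(t,t)\le(1+\beta)^2.$$

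*As $N\to\infty$, the second-order variances $C_i^{[2]}(t,t)$ converge in probability to a function $V(t)$, uniformly over sites and bounded time intervals. There is an absolute constant $c>0$ such that*

$$\max_{t-1\le s\le t}V(s)\ge c\,\beta\sqrt\alpha\qquad\text{for every }t\ge1.$$

*Proof.* We treat the exact dynamics first. Let $\Psi(x)=x^2/2+\beta\log\cosh x$, so that $\Psi'=g$ and $x^2/2\le\Psi\le(1+\beta)x^2/2$. Since $g(x)^\top Kg(x)=0$, the interactions conserve $\sum_i\Psi(x_i)$, as in antisymmetric Lotka–Volterra systems [21]. Itô's formula for $E=N^{-1}\sum_i\langle\Psi(x_i)\rangle$ gives

$$\dot E=\frac1N\sum_i\langle g'(x_i)-x_ig(x_i)\rangle\le1+\beta-\frac{2E}{1+\beta}.$$

As $E(0)\le(1+\beta)/2$, we have $E\le(1+\beta)^2/2$ at all times. This is the first claim.

In the TAP equations the means vanish by symmetry, and $K_{ij}K_{ji}=-K_{ij}^2$. Replacing $\sum_jK_{ij}^2$ by one gives the site-independent system

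$$
\begin{aligned}
\partial_tR(t,s)&=-R(t,s)-\alpha^2\int_s^ta_1(t)R(t,t')a_1(t')R(t',s)\,dt',\qquad R(s,s)=1,\\
C(t,s)&=R(t,0)R(s,0)+[R(2+\alpha^2Q)R^\top](t,s).
\end{aligned}\tag{4.2}
$$

Here $a_p(t)$ is the average of $g^{(p)}$ over a centred Gaussian of variance $V(t)=C(t,t)$, so $1\le a_1\le2$. By Mehler's formula,

$$Q(t,s)=a_1(t)a_1(s)C(t,s)+\tilde Q(t,s),\qquad \tilde Q(t,s)=\sum_{p\ge3}\frac{a_p(t)a_p(s)}{p!}C(t,s)^p,$$

and $\tilde Q(t,t)\le\beta^2$. Picard iteration gives a unique local solution, with $C$ positive semidefinite.

Let $\tau_t=\alpha\int_0^ta_1$, and let $\varphi(\tau)=J_1(2\tau)/\tau$ be the characteristic function of the semicircle law on $[-2,2]$. Its Laplace transform obeys $z=1/\hat\varphi-\hat\varphi$, that is, $\varphi'=-\varphi*\varphi$. Hence

$$R(t,s)=e^{-(t-s)}\varphi(\tau_t-\tau_s).$$

For $p,q\ge0$ we also have

$$\varphi(p-q)=\varphi(p)\varphi(q)+\int_0^p\!\!\int_0^q\varphi(p-p')\varphi(q-q')\varphi(p'-q')\,dq'\,dp'.$$

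Indeed, the double Laplace transform $X$ of the left side is

$$X=\frac{\hat\varphi_1+\hat\varphi_2}{z_1+z_2}=\frac{\hat\varphi_1\hat\varphi_2}{1-\hat\varphi_1\hat\varphi_2},$$

which satisfies $X=\hat\varphi_1\hat\varphi_2(1+X)$. This identity solves the linear Volterra equation for $C$ at given $a_1$ and $\tilde Q$:

$$C(t,s)=C_0(t,s)+\alpha^2\int_0^t\!\!\int_0^se^{-(t-t')-(s-s')}\varphi(\tau_t-\tau_{t'}-\tau_s+\tau_{s'})\,\tilde Q(t',s')\,ds'\,dt',\tag{4.3}$$

where $C_0(t,s)=e^{-|t-s|}\varphi(\tau_t-\tau_s)$.

Both terms in (4.3) are positive semidefinite, and $1\le V\le1+\alpha^2\beta^2$. The solution is therefore global. It satisfies the finite-$N$ TAP equations up to an error of order $\max_i|\sum_jK_{ij}^2-1|$, which tends to zero in probability. Those equations are of Volterra type and locally Lipschitz in the supremum norm, uniformly in $N$ on $\Omega$. Gronwall's lemma gives the stated convergence.

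We next bound the speed of decorrelation. The right side of (4.3) is the covariance of the complex process

$$\dot z=(-1+\mathrm i\alpha a_1(t)k)z+\xi+\alpha\psi.$$

Here $z(0)$ is standard Gaussian, $k$ is semicircular, $\xi$ is white noise of strength $2$, and $\psi$ is centred Gaussian with covariance $\tilde Q$, all independent. In $L^2$ we have $\|z\|\ge1$, so the drift has norm at most $6\alpha\|z\|$. For $0\le h\le1/(100\alpha)$, Gronwall's lemma gives

$$\|z(s+h)-z(s)\|\le(e^{6\alpha h}-1)\|z(s)\|+\sqrt{2h}\,e^{6\alpha h}\le\tfrac12\|z(s)\|.$$

Consequently

$$C(t',s')\ge\tfrac12\sqrt{V(t')V(s')}\qquad\text{for }|t'-s'|\le1/(100\alpha).\tag{4.4}$$

Since $C-C_0$ is positive semidefinite, the Schur product theorem shows that so is the kernel

$$\tilde Q(t,s)-\tfrac16a_3(t)a_3(s)C(t,s)^2C_0(t,s).$$

Inserting this in (4.3) at $s=t$ yields

$$V(t)\ge\frac{\alpha^2}6\int_0^t\!\!\int_0^te^{-(2t-t'-s')-|t'-s'|}\,a_3(t')a_3(s')\,C(t',s')^2\,\varphi(\tau_{t'}-\tau_{s'})^2\,ds'\,dt'.\tag{4.5}$$

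The Fourier transform of $\operatorname{sech}^2$ gives, for $V\ge1$ and an absolute constant $c_1>0$,

$$-a_3=\beta\int_{-\infty}^\infty\frac{\omega^3e^{-V\omega^2/2}}{2\sinh(\pi\omega/2)}\,d\omega\ge c_1\beta V^{-3/2}.$$

The integrand in (4.5) is thus nonnegative. Restrict the integral to $t',s'\in[t-1,t]$ with $|t'-s'|\le1/(100\alpha)$. This region has area at least $1/(100\alpha)$. On it (4.4) holds, and $\varphi\ge1/2$ because $\varphi(\tau)\ge1-\tau^2/2$. With $V_*=\max_{[t-1,t]}V$, we obtain $V_*\ge c^2\beta^2\alpha/V_*$ for an absolute constant $c>0$. ∎

## 5. Discussion and conclusion

Theorem 1 limits how far the exactness result of [7] can be extended within the model (2.1). For generic Gaussian initial data, a truncation can be exact only if the gain is affine or reciprocal couplings are uncorrelated. In both of those cases the process (3.7) is Gaussian and the leading term in (3.9) vanishes for $n\ge2$, in agreement with [7, 11]. In all other cases each additional order gains exactly one power of $|\alpha|T$.

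The obstruction lies in the choice of order parameters. The network returns to each site a delayed copy of $g(x_i)$, whereas the conjugate fields can absorb only a memory linear in $x_i$. What is left over generates skeletons of every size. Treating self-interactions exactly, as proposed in [7], cannot help here, because (2.1) has no nonlinear self-interaction. Retaining $G$ and $Q$ as order parameters does close the series, at the price of solving the nonlinear problem (3.7).

Theorem 2 shows that the error matters beyond short times. The TAP equations keep the nonlinear part of the gain in the noise but drop it from the memory. With antisymmetric couplings this breaks a conservation law, and the approximation heats a network that the interactions cannot heat.

Some exceptional initial data do occur: for even $g$ and $\mu_0=0$, parity gives $G=0$ and every $A_n$ vanishes. We have not determined the full exceptional set. We also leave open whether the series converges, and whether a resummation in terms of $\mu$, $R$ and $C$ can restore the conservation law.
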